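\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\N}{\mathcal N}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Optimal Distribution-Specific Prophet Inequalities\\
under Downward-Closed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A gambler inspects $n$ i.i.d.\ rewards in a fixed order and may keep any set
allowed by a downward-closed constraint. For every finite-mean reward
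distribution and every $n$, we determine the worst-case multiplicative gap
between the prophet and the gambler up to absolute constant factors. The answer
is a covering number of the quantile function, and no regularity is assumed.
It follows that the largest gap over all i.i.d.\ instances is $\Theta(\log n)$
and that Pareto rewards attain it. For non-identical rewards the gap is known to
be $\widetilde\Theta(\log^2 n)$. It also follows that the gap stays bounded if
and only if the distribution has bounded support or a tail of exponential order.
Other standard distributions lie in between: the order is $(\log n)^{1/4}$ for
half-normal, $\log\log n$ for heavy-tailed Weibull, and $\sqrt{\log n}$ for
lognormal rewards. Finally, for unbounded exponential-type families satisfying a
growth condition, a policy that learns the unknown parameter online
asymptotically matches the full-information optimum, uniformly over all
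constraints.
\end{abstract}

\section{Introduction}

A prophet inequality compares a gambler, who must accept or reject each reward
on arrival, with a prophet, who chooses after seeing all rewards. For a single
choice among independent rewards, the gambler can secure half of the prophet's
expected value \cite{KS78}, and the same holds under matroid constraints
\cite{KW12}. Many allocation problems have less structure. Often all one can say
is that the constraint is \emph{downward closed}: every subset of a feasible set
is feasible.

At this level of generality no constant guarantee exists. Babaioff, Immorlica
and Kleinberg \cite{BIK07} gave an i.i.d.\ instance on $n$ elements in which the
prophet wins by a factor $\Omega(\log n/\log\log n)$. Rubinstein \cite{Rub16}
proved an upper bound of $O(\log^2 n)$. Rubinstein and Singla \cite{RS26} showed
that non-identical rewards nearly attain it, and Zhang \cite{Zha26} obtained
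tight worst-case bounds.

These bounds let an adversary design the rewards, so they say little about a
given reward model. For a single choice, the distribution-specific picture is
well understood. The limiting optimal ratio is a function of the extreme-value
index \cite{KK91}. Kim, Grebennikova and Perchet \cite{KGP26} showed that this
ratio can be reached with an unknown parameter and no offline samples, in a
family containing the exponential, Pareto and bounded power distributions. Their
aim is to replace a worst-case constant by the best guarantee for the
distribution at hand. Under general constraints much more is at stake, because
the worst-case loss is unbounded.

This leads to the question studied here: \emph{For a given reward distribution,
what is the best competitive ratio that holds under all downward-closed
constraints, and can it be attained while learning online?} We answer the first
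part for every distribution, up to absolute constants, and the second for
exponential-type families under a growth condition. The contributions are as
follows.

\begin{itemize}
\item \textbf{A formula for every distribution.}
Let $G_n(F)$ be the largest ratio of the prophet's value to the gambler's over
constraints on $n$ elements with i.i.d.\ rewards from $F$. We define a
one-dimensional covering number $\N_n(F)$ and prove
$c\,\N_n(F)\le G_n(F)\le 13\,\N_n(F)$ for all $n$ and all finite-mean $F$, where
$c>0$ is absolute (Theorem~\ref{thm:main}). The main work is the lower bound,
which builds a hard constraint tailored to an arbitrary $F$.

\item \textbf{The hardest and the easiest distributions.}
The i.i.d.\ prophet inequality for downward-closed constraints has gap
$\Theta(\log n)$, and every finite-mean Pareto distribution is extremal. For
monotone hazard rates the worst gap is $\Theta(\sqrt{\log n})$
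(Corollary~\ref{cor:worst}). A constant guarantee exists exactly for bounded
support and for tails of exponential order (Corollary~\ref{cor:constant}).
Section~\ref{sec:examples} gives the exact order for other standard models.

\item \textbf{Online learning under every constraint.}
A set-valued version of the policy of \cite{KGP26} earns a $1-o(1)$ fraction of
the full-information online value, uniformly over constraints
(Theorem~\ref{thm:learn}). It therefore attains the optimal
distribution-specific ratio without knowing the parameter.
\end{itemize}

\section{Related Work}

\paragraph{Downward-closed constraints.}
For independent non-identical rewards, the lower bound of \cite{RS26} is
$\Omega((\log n/\log\log n)^2)$. To our knowledge, the best earlier bounds for
i.i.d.\ rewards were the lower bound of \cite{BIK07} and the nearly quadratic
upper bounds inherited from the non-identical case. The work closest to our
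upper bound is that of Zhang \cite{Zha26}. His tool is the \emph{activated
exponential}, a reward that is exponential with some probability and zero
otherwise. He proves a factor-$2$ prophet inequality for such rewards when they
share a scale. Lemma~\ref{lem:count} below is a variant of that inequality and
is not claimed as new. Our result shows that an optimal comparison with these
rewards gives the correct answer for each distribution separately.

\paragraph{Hard instances and codes.}
Our basic gadget is a version of the disjoint-sets example of \cite{BIK07}. The
idea of presenting small rewards first, and using a code to make them constrain
the later large rewards, is due to \cite{RS26}. There the construction chooses a
separate distribution for each layer. Here one prescribed distribution must
serve all layers, and only constant factors may be lost. We achieve this by
encoding distant layers more redundantly than nearby ones, in the spirit of
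priority encoding \cite{ABELS96}.

\paragraph{Random weights and counting.}
Talagrand \cite{Tal94}, Barvinok and Samorodnitsky \cite{BS07}, and Hazan and
Jaakkola \cite{HJ12} relate the logarithm of the size of a set family to its
maximum weight under random weights. The counting prices of
Section~\ref{sec:baselines} are implicit in the inductions of \cite{BS07,HJ12}.
It is also observed in \cite{BS07} that a two-sided relation of this kind needs
exponential tails, which is an offline counterpart of
Corollary~\ref{cor:constant}.

\paragraph{Learning without offline samples.}
For a single choice from an arbitrary unknown distribution, the best ratio is
$1/e$ \cite{CDFS19}. Tail assumptions \cite{GZ22} and parametric assumptions
\cite{KGP26} remove this barrier. The design of our learning policy, including
the use of an upper confidence bound to obtain conservative prices, comes from
\cite{KGP26}. What we add is uniformity over constraints.

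\section{Problem Statement}

Let $n\ge2$, and let $X_1,\dots,X_n$ be i.i.d.\ nonnegative rewards with
distribution $F$ and mean $\mu\in(0,\infty)$. A \emph{constraint} is a
downward-closed family $\I\subseteq2^{[n]}$ that contains all singletons.
Elements that can never be accepted are thus not counted. Logarithms are natural
unless a base is shown, and $L:=\log n$ throughout.

\paragraph{Online selection objective.}
The gambler knows $\I$ and sees the rewards in the order $1,\dots,n$. Each
element is accepted or rejected irrevocably, and the accepted set must remain in
$\I$. Let $V(\I,F)$ be the best expected total reward of a possibly randomized
policy that knows $F$. Define
\[
\OPT(\I,F):=\E\max_{S\in\I}\sum_{i\in S}X_i,
\qquad
G_n(F):=\max_{\I}\frac{\OPT(\I,F)}{V(\I,F)}.
\]
Thus $1/G_n(F)$ is the optimal competitive ratio for $F$. Since the elements can
be relabeled, the maximum also ranges over all fixed arrival orders.

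For learning we use the model of \cite{KGP26}.

\begin{definition}[Exponential-type family]\label{def:family}
Let $\phi$ be a known increasing bijection from $[x_0,x_F)\subseteq[0,\infty)$
onto $[0,\infty)$, and let $\psi=\phi^{-1}$. For an unknown $\theta>0$, set
$F_\theta(x)=1-e^{-\theta\phi(x)}$ on $[x_0,x_F)$.
\end{definition}

\section{Preliminary Results}

\subsection{Quantiles and Superquantiles}

Let $Y$ be exponential with mean $1$. For $y\ge0$ define
\[
q(y):=\inf\{x:F(x)>1-e^{-y}\},\qquad u(y):=\E\,q(y+Y).
\]
The top $e^{-y}$ fraction of the distribution starts at the \emph{quantile}
$q(y)$, and its mean is the \emph{superquantile} $u(y)$. For $F_\theta$ we have
$q(y)=\psi(y/\theta)$.

We write $X_i=q(Y_i)$ with i.i.d.\ copies $Y_i$ of $Y$, called \emph{scores}. A
gambler who knows $F$ can recover the scores, randomizing at atoms. The function
$u$ is continuous and nondecreasing, with $u(0)=\mu$ and $u\ge q$. Moreover,
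\begin{equation}\label{eq:tail}
e^{-y}u(y)=\E[X\mathbf 1\{Y>y\}]\downarrow0,
\qquad
\E(X-q(y))^+=e^{-y}\bigl(u(y)-q(y)\bigr).
\end{equation}
Since $\max_iX_i\le q(y)+\sum_i(X_i-q(y))^+$, the largest of at most $e^y$
rewards has mean at most $u(y)$.

\subsection{Baseline Policies}\label{sec:baselines}

\paragraph{A fixed set and a single threshold.}
Let $\operatorname{rk}(\I)$ be the largest size of a feasible set. The gambler
can accept a fixed set of that size. He can also accept only the first element
with score above $L$, which exists with probability at least $1/2$. Hence
\begin{equation}\label{eq:base}
\mu\operatorname{rk}(\I)\le V(\I,F),\qquad u(L)\le2V(\I,F).
\end{equation}

\paragraph{Counting prices.}
A third policy prices an element by how much accepting it shrinks the weighted
number of feasible completions. The following variant of the inequality in
\cite{Zha26} describes its value; Appendix~\ref{app:count} contains a proof.

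\begin{lemma}\label{lem:count}
Let $a\ge0$, $\alpha=e^{-a-1}$ and $Z=\sum_{S\in\I}\alpha^{|S|}$.
\begin{enumerate}
\item[(i)] $\E\max_{S\in\I}\sum_{i\in S}(Y_i-a)^+\le(1+e)\log Z$.
\item[(ii)] If $s>0$ and $\E(X-s\pi)^+\ge s(\alpha e^{-\pi}-1/n)$ for all
$\pi\ge0$, then $V(\I,F)\ge s(\log Z-1)$.
\end{enumerate}
\end{lemma}

\section{Optimal Competitive Ratio}

Lemma~\ref{lem:count} says that foresight is worth only a constant factor when
the reward is the positive part of a linear function of the score. The following
quantity measures how many such pieces are needed to build $F$.

\begin{definition}[Covering number]\label{def:cover}
A nondecreasing affine function $\ell$ is \emph{admissible} if $\ell\le u$ on
$[0,L]$. Define
\[
\N_n(F):=1+\inf\Bigl\{\sum_j\lambda_j:\ \lambda_j\ge0,\
\ell_j\text{ admissible},\ \sum_j\lambda_j\ell_j^+\ge q\text{ on }[0,L]\Bigr\},
\]
where the sums are finite.
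\end{definition}

\begin{theorem}[Optimal ratio for every distribution]\label{thm:main}
There is an absolute constant $c>0$ such that, for every $n\ge2$ and every
distribution $F$ on $[0,\infty)$ with finite positive mean,
\[
c\,\N_n(F)\le G_n(F)\le13\,\N_n(F).
\]
\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper} and the lower bound in
Appendix~\ref{app:lower}.

\paragraph{Idea of the lower bound.}
A distribution can differ from the exponential in two ways. Where $u$ rises far
above its chords, the prophet gains by finding a group of rewards that are all
fairly large, whereas the gambler must commit to a group on the strength of one
reward. Where the slope of $u$ keeps growing, there are many reward scales, and
a constraint can force the gambler to choose among them while the prophet
collects them all. We split the score axis into cells, build a gadget of the
first kind in selected cells, and join the gadgets by linear codes. The
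prophet's advantages add up across cells, while the gambler earns no more than a
constant times the online value of one cell.

\begin{remark}[Computing the gap]
The proof also shows that $G_n(F)$ is within absolute constant factors of an
explicit sum $\Sigma$, defined in Appendix~\ref{app:lower}. It is computed from
the $\lceil\log_2n\rceil+1$ values $u(0),u(\log2),u(2\log2),\dots$ in
$O(\log^2n)$ arithmetic operations.
\end{remark}

We next identify the hardest distributions; see Appendix~\ref{app:worst}. As
usual, $F$ has a \emph{monotone hazard rate} if $1-F$ is log-concave, that is,
if $q$ is concave.

\begin{corollary}[Worst i.i.d.\ instances]\label{cor:worst}\leavevmode
\begin{enumerate}
\item[(i)] Every $F$ satisfies $G_n(F)\le13(3+4\log n)$.
\item[(ii)] If $1-F$ is regularly varying with index $-1/\gamma$ for some
$\gamma\in(0,1)$, then $G_n(F)=\Theta(\log n)$.
\item[(iii)] The supremum of $G_n(F)$ over distributions with a monotone hazard
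rate is $\Theta(\sqrt{\log n})$.
\end{enumerate}
\end{corollary}

The easiest distributions can also be described completely; see
Appendix~\ref{app:constant}.

\begin{corollary}[Constant prophet inequalities]\label{cor:constant}
We have $\sup_nG_n(F)<\infty$ if and only if either $F$ has bounded support, or
there are $c_1,c_2>0$ such that
\[
e^{-c_1x}\le1-F(x)\le e^{-c_2x}\qquad\text{for all large }x.
\]
\end{corollary}

\section{A Dynamic-Programming Policy for Online Learning}

Now let $F=F_\theta$ with $\theta$ unknown. If $x_F<\infty$, accepting a fixed
largest feasible set gives the constant ratio $\mu/x_F$ without any learning.
For unbounded support we assume the following.

\begin{assumption}[Growth regularity]\label{ass:growth}
The support is unbounded, $\psi$ is eventually continuously differentiable, and
$y\psi'(y)/\psi(y)=O(\log\psi(y))$ as $y\to\infty$. Also, $F_{\theta'}$ has
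finite mean for some $\theta'<\theta$.
\end{assumption}

This covers exponential and Weibull rewards. It also covers every heavy-tailed
model of \cite{KGP26}, where $\psi'/\psi\to c_+\in(0,\theta)$.

Algorithm~\ref{alg:learn} rejects a short initial segment and then follows the
optimal policy for a pessimistic estimate of the distribution. The length of
this segment matters more than it does for a single choice. The constraint may
allow all of the first $m$ elements to be accepted for free, so exploration can
cost $m\mu$. For exponential rewards, $V$ can be as small as order $\log n$. We
therefore tie $m$ to the growth of $\psi$.

\begin{algorithm}[ht]
\caption{Confidence-based DP under a downward-closed constraint}\label{alg:learn}
\begin{algorithmic}[1]
\State $m\gets\min\{n,\lceil\log^3(2+\psi(L))\rceil\}$;\quad
$\varepsilon\gets m^{-2/5}$
\State observe and reject $X_1,\dots,X_m$
\State $\widehat\theta\gets m/\sum_{i\le m}\phi(X_i)$;\quad
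$\eta\gets(1+\varepsilon)\widehat\theta$
\State if $F_\eta$ has infinite mean, reject everything and stop
\State set $\widehat V_{n+1}\equiv0$, and for $t=n,\dots,1$ and feasible
$A\subseteq[t-1]$ compute
\Statex \qquad $\widehat\pi_t(A)=\widehat V_{t+1}(A)-\widehat V_{t+1}(A\cup\{t\})$
if $A\cup\{t\}\in\I$, and $\widehat\pi_t(A)=\infty$ otherwise,
\Statex \qquad $\widehat V_t(A)=\widehat V_{t+1}(A)+\E_\eta(X-\widehat\pi_t(A))^+$
\State $A\gets\emptyset$
\For{$t=m+1,\dots,n$}
\State observe $X_t$, and add $t$ to $A$ if $X_t>\widehat\pi_t(A)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Under Assumption~\ref{ass:growth}, the expected reward
$\mathrm{ALG}(\I,\theta)$ of Algorithm~\ref{alg:learn} satisfies
\[
\lim_{n\to\infty}\ \min_{\I}\frac{\mathrm{ALG}(\I,\theta)}{V(\I,F_\theta)}=1.
\]
Hence its worst-case competitive ratio is
$(1-o(1))/G_n(F_\theta)=\Theta(1/\N_n(F_\theta))$.
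\end{theorem}

The proof is in Appendix~\ref{app:learn}.

\section{Canonical Examples: Light, Exponential, and Heavy Tails}
\label{sec:examples}

The covering number has a closed form when the quantile function bends in only
one direction. Below, $\asymp$ hides constants that may depend on $F$ and $f$
but not on $n$ or $y$. The proof is in Appendix~\ref{app:orders}.

\begin{corollary}\label{cor:orders}
Suppose that $1+q\asymp f$ for a continuous nondecreasing
$f:[0,\infty)\to[1,\infty)$.
\begin{enumerate}
\item[(i)] If $f$ is concave, then $G_n(F)\asymp f\bigl(L/f(L)\bigr)$.
\item[(ii)] If $f$ is continuously differentiable, convex and log-concave, with
$f'(0)>0$, then $G_n(F)\asymp\log(2+f'(L))$.
\end{enumerate}
\end{corollary}

\begin{center}
\begin{tabular}{lll}
\hline
Reward distribution & Order of $q(y)$ & Order of $G_n(F)$\\
\hline
Bounded support & $1$ & $1$\\
Half-normal & $\sqrt y$ & $(\log n)^{1/4}$\\
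Weibull, shape $k>1$ & $y^{1/k}$ & $(\log n)^{(k-1)/k^2}$\\
Poisson & $y/\log y$ & $\log\log n/\log\log\log n$\\
Exponential, gamma, geometric & $y$ & $1$\\
Weibull, shape $k<1$ & $y^{1/k}$ & $\log\log n$\\
Lognormal, log-variance $s^2$ & $e^{s\sqrt{2y}}$ & $\sqrt{\log n}$\\
Pareto, shape $\theta>1$ & $e^{y/\theta}$ & $\log n$\\
\hline
\end{tabular}
\end{center}

In each row, take $f(y)$ to be the middle entry evaluated at $y+y_0$ for a large
constant $y_0$. Part (i) gives the first five rows and part (ii) the last three.

\paragraph{Light and exponential tails.}
The half-normal, Weibull, exponential and lognormal distributions all have
extreme-value index $0$, so their single-choice ratios all tend to $1$. Under
general constraints they behave very differently. The gap is not even monotone
in the weight of the tail: within the Weibull family it is bounded only at shape
$1$.

\paragraph{Pareto tails.}
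For a single choice, Pareto rewards have the constant limiting ratio
$(1-1/\theta)^{-1/\theta}/\Gamma(1-1/\theta)$ \cite{KK91,KGP26}. Under general
constraints they are as hard, in order, as any i.i.d.\ instance. The three
canonical families of \cite{KGP26} therefore sit at the two extremes.
Exponential and bounded rewards allow a constant ratio, and Pareto rewards allow
$\Theta(1/\log n)$. In all three cases this order is attainable without knowing
$\theta$.

\section{Conclusion}

One covering number determines the value of foresight under downward-closed
constraints, for every i.i.d.\ reward distribution and every number of elements.
It gives the tight $\Theta(\log n)$ worst case and identifies all distributions
that admit a constant guarantee. In regular exponential-type families, the
optimal guarantee can be reached from online observations alone.

\textbf{Limitations.}
The constants in Theorem~\ref{thm:main} are far from sharp, and the policies
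need not run in polynomial time. The lower bound uses a fixed adversarial order.
We leave open the corresponding formula for random arrival order.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

(i) Put $\xi_i=(Y_i-a)^+$ and $\lambda=1/(1+e)$. Then
$\E(e^{\lambda\xi_i}-1)=e^{-a}\lambda/(1-\lambda)=\alpha$. For $S\in\I$,
downward closure gives
\[
e^{\lambda\sum_{i\in S}\xi_i}
=\sum_{S'\subseteq S}\prod_{i\in S'}(e^{\lambda\xi_i}-1)
\le\sum_{S'\in\I}\prod_{i\in S'}(e^{\lambda\xi_i}-1).
\]
The right side does not depend on $S$ and has mean $Z$. Jensen's inequality
gives the claim.

(ii) For $A\subseteq[t]$, let $Z_t(A)$ be the sum of $\alpha^{|S|}$ over
$S\subseteq\{t+1,\dots,n\}$ with $A\cup S\in\I$. If $A$ is the set accepted
before time $t$, put
\[
\pi_t=\log\frac{Z_t(A)}{Z_t(A\cup\{t\})}\in[0,\infty],
\]
and accept $t$ when $X_t>s\pi_t$. An infeasible element has infinite price, so
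the policy is feasible. We have $Z_{t-1}(A)=Z_t(A)(1+\alpha e^{-\pi_t})$.
Consider the potential equal to the reward collected up to time $t$ plus
$s\log Z_t$ of the accepted set. Its increment at time $t$ is
\[
(X_t-s\pi_t)^+-s\log(1+\alpha e^{-\pi_t}),
\]
which has conditional mean at least $-s/n$. The potential starts at $s\log Z$
and ends at the total reward.\qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}\label{app:upper}

Fix $\I$ and write $V=V(\I,F)$. We claim that every admissible $\ell$ satisfies
\begin{equation}\label{eq:oneline}
\E\max_{S\in\I}\sum_{i\in S}\ell^+(Y_i)\mathbf 1\{Y_i\le L\}\le13V.
\end{equation}
On $[0,\infty)$ we can write $\ell^+(y)=\beta+s(y-a)^+$ with $0\le\beta\le\mu$
and $s,a\ge0$. By \eqref{eq:base}, the constant $\beta$ contributes at most $V$.
It remains to treat the second term when $s>0$.

If $a>L-1$, that term contributes at most $ne^{-a}u(L)\le e\,u(L)\le6V$.

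If $a\le L-1$, then $s\le u(L)\le2V$. For $\pi\ge0$ put $y=a+\pi+1$, so that
$e^{-y}=\alpha e^{-\pi}$. When $y\le L$,
\[
\E(X-s\pi)^+\ge e^{-y}(u(y)-s\pi)\ge se^{-y}.
\]
When $y>L$, we have $\alpha e^{-\pi}<1/n$. So the hypothesis of
Lemma~\ref{lem:count}(ii) holds. By both parts of that lemma, the second term
contributes at most $4s\log Z\le4(V+s)\le12V$. This proves \eqref{eq:oneline}.

The rewards with score above $L$ have total mean $u(L)\le2V$. Any cover in
Definition~\ref{def:cover} therefore gives
$\OPT\le(2+13\sum_j\lambda_j)V$.\qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}\label{app:lower}

Let $D=\lceil\log_2n\rceil$. For integers $d\ge0$ put
\[
Q(d)=q(d\log2),\qquad U(d)=u(d\log2),\qquad T(d)=2^{-d}U(d).
\]
Then $U$ is nondecreasing and, by \eqref{eq:tail}, $T$ is nonincreasing and
\begin{equation}\label{eq:grid}
Q(d+1)\le U(d+1)\le2U(d),\qquad \E(X-Q(d))^+\le T(d).
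\end{equation}
The largest of at most $2^d$ rewards has mean at most $U(d)$.

Steps 1 and 2 define a number $\Sigma$ with $\N_n(F)\le49\Sigma$. Steps 3 to 7
show that $G_n(F)\ge c'\Sigma$ for an absolute $c'>0$.

\paragraph{Step 1: A line at each scale.}
For $y\in\{0,\dots,D\}$ define, with minima taken over integers,
\[
\sigma(y)=\min_{y\le z\le D}\frac{U(z)}{1+z-y},
\qquad
v(y)=\min_{0\le a\le y}\{U(a)+\sigma(y)(y-a)\}.
\]
Fix minimizers $z(y)$ and $a(y)$, and put
\[
b(y)=1+z(y)-y,\qquad g(y)=\frac{U(y)}{v(y)},\qquad
\ell_y(x)=v(y)+\sigma(y)(x-y).
\]

\begin{lemma}\label{lem:lines}
Let $0\le y\le x\le D$ be integers.
\begin{enumerate}
\item[(a)] $\sigma(y)\le\sigma(x)$, $\ \sigma(y)\le v(y)\le U(y)$, and
$1\le g(y)\le b(y)$.
\item[(b)] $\ell_y\le2U$ on $\{0,\dots,D\}$.
\item[(c)] $\ell_y\le2\ell_x$ on $[x,\infty)$.
\item[(d)] If $v(x)>2\ell_y(x)$, then $\ell_x\ge2\ell_y$ on $[x,\infty)$ and
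$z(y)\le a(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Increasing $y$ shrinks both the range of $z$ and the denominators, so
$\sigma$ is nondecreasing. The choices $z=y$ and $a=y$ give
$\sigma(y),v(y)\le U(y)$. If $a(y)=y$, then $v(y)=U(y)\ge\sigma(y)$. Otherwise
$v(y)\ge\sigma(y)(y-a(y))\ge\sigma(y)$. Finally,
$g(y)\le U(z(y))/\sigma(y)=b(y)$.

(b) For $d\le y$, the definition of $v$ gives $\ell_y(d)\le U(d)$. For $d>y$,
both $v(y)$ and $\sigma(y)(d-y)$ are at most $U(d)$.

(c) With $a=a(x)$, parts (a) and (b) give
$\ell_y(x)\le2U(a)+\sigma(x)(x-a)\le2v(x)$. Now compare slopes.

(d) With $a=a(y)$,
\[
v(x)\le U(a)+\sigma(x)(x-a)\le\frac{\sigma(x)}{\sigma(y)}\,\ell_y(x).
\]
Hence $\sigma(x)>2\sigma(y)$, which gives the first claim.

Write $z=z(y)$ and $b=b(y)$, and suppose that $z>x$. Then
$2\sigma(y)<\sigma(x)\le\sigma(y)b/(b-(x-y))$, so $b<2(x-y)$. This gives
$v(x)\le U(z)=\sigma(y)b<2\ell_y(x)$, a contradiction. Thus $z\le x$. For every
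integer $0\le a<z$ we have $U(a)\ge\sigma(y)(1+a-y)=U(z)-\sigma(y)(z-a)$.
Therefore $U(a)+\sigma(x)(x-a)>U(z)+\sigma(x)(x-z)$, and $a(x)\ge z$.
\end{proof}

\paragraph{Step 2: Cells.}
Set $x_0=0$. Let $x_{k+1}$ be the least integer $x\in(x_k,D]$ satisfying both
\begin{equation}\label{eq:cell}
v(x)>2\ell_{x_k}(x)\qquad\text{and}\qquad T(x)\le T(x_k)/2,
\end{equation}
and stop when there is none. \emph{Cell $k$} consists of the integers in
$[x_k,x_{k+1})$, and the last cell runs up to and including $D$. Let $g_k$ be
the maximum of $g$ on cell $k$, and put $\Sigma=\sum_kg_k\ge1$.

We show that $\N_n(F)\le49\Sigma$. By Lemma~\ref{lem:lines}(b) and
\eqref{eq:grid}, each line $\widetilde\ell_y(t)=\frac14\ell_y(t/\log2)$ is
admissible. Since all functions involved are nondecreasing, it suffices to build
a cover whose value at $d\log2$ is at least $Q(d+1)$ for each $d<D$. Every $d$
in cell $k$ violates one of the conditions in \eqref{eq:cell}.
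\begin{itemize}
\item If $v(d)\le2\ell_{x_k}(d)$, then $Q(d+1)\le2U(d)\le4g_k\ell_{x_k}(d)$.
Weight $16g_k$ on $\widetilde\ell_{x_k}$ covers all such $d$ at once.
\item If $T(d)>T(x_k)/2$, put weight $4g_kQ(d+1)/U(d)$ on $\widetilde\ell_d$.
Since $2^{-d-2}Q(d+1)\le T(d+1)-T(d+2)$, this weight is at most
$32g_k(T(d+1)-T(d+2))/T(x_k)$. These weights sum to at most $32g_k$.
\end{itemize}
Thus $\N_n(F)\le1+48\Sigma\le49\Sigma$.

We also record how quickly cells separate. Let $y$ lie in cell $k$ and $x$ in
cell $k'\ge k+5$. By Lemma~\ref{lem:lines}(c) and (d),
\[
\ell_y(x)\le2\ell_{x_{k+1}}(x)\le2^{2-(k'-k)}\ell_{x_{k'}}(x)
\le2^{3-(k'-k)}v(x).
\]
So part (d) applies to $y$ and $x$. Using also $\sigma(y)\le v(y)$, we obtain
\begin{equation}\label{eq:sep}
y\le z(y)\le a(x)\le x,
\qquad
U(y)\le U(z(y))\le\sigma(y)(1+x-y)\le2^{3-(k'-k)}v(x).
\end{equation}

\paragraph{Step 3: Choosing the levels.}
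Call cell $k$ \emph{good} if $g_{k'}\le2^{k'-k}g_k$ for all $k'\ge k$. For any
$k$, an index $k^*\ge k$ maximizing $2^{-k^*}g_{k^*}$ is good and satisfies
$g_k\le2^{k-k^*}g_{k^*}$. Good cells therefore carry at least half of $\Sigma$.
Taking the best residue class modulo $100$, we find good cells $k_1<\dots<k_J$
with
\begin{equation}\label{eq:levels}
k_{i+1}-k_i\ge100,\qquad\sum_{i=1}^Jg_{k_i}\ge\Sigma/200.
\end{equation}
Let $y_i$ maximize $g$ on cell $k_i$. Write $a_i,z_i,b_i,\sigma_i,v_i$ for the
values of $a,z,b,\sigma,v$ at $y_i$, and put $w_i=U(z_i)=b_i\sigma_i\ge v_i$.
Let $\epsilon=2^{-10}$. For $i<j$ define
\[
\tau_{ij}=x_{k_j-50(j-i)},
\qquad
s_{ij}=\frac{\epsilon^{\,j-i}\,v_j}{1+y_j-\tau_{ij}}.
\]
Note that $\tau_{ij}$ increases with $i$. In the construction, a gambler who
exploits level $i$ will be left with only $\tau_{ij}$ bits of choice per
selection at level $j$. The number $s_{ij}$ will serve as a price per bit.

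\begin{lemma}\label{lem:levels}
For $i<j$ and $m=j-i$, the following hold.
\begin{enumerate}
\item[(a)] $z_i\le\tau_{ij}\le a_j$, $\ w_i\le U(\tau_{ij})\le\epsilon^mv_j$,
$\ T(z_j)\le\epsilon^mT(z_i)$, and $\sigma_i\le s_{ij}$.
\item[(b)] $2^{z_i-b_i/4}\,\E(X-w_i-s_{ij})^+\le\epsilon^mw_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau=\tau_{ij}$ and $M=10m$, so that $\epsilon^m=2^{-M}$. The point
$\tau$ lies exactly $50m$ cells before $y_j$ and at least $50m$ cells after
$y_i$. By \eqref{eq:sep},
\[
z_i\le x_{k_i+5}\le\tau\le a_j,
\qquad
U(\tau)\le\sigma(\tau)(1+y_j-\tau)\le2^{3-50m}v_j.
\]
In particular, $s_{ij}\ge2^{3M}\sigma(\tau)\ge\sigma_i$. Since $T$ at least
halves from each $x_k$ to the next,
\begin{equation}\label{eq:Tdrop}
T(x_{k_i+5+M})\le2^{-M}T(z_i),\qquad x_{k_i+5+M}\le\tau\le z_j.
\end{equation}
This proves (a).

For (b), suppose first that $b_i\ge4M$. Then
$\E(X-w_i)^+\le T(z_i)=2^{-z_i}w_i$ is enough.

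Now suppose that $b_i<4M$. Let $x\ge z_i$ be the largest integer with
$T(x)>2^{-M}T(z_i)$. By \eqref{eq:Tdrop}, we have $x<\tau$, and $x$ lies in one
of the cells $k_i,\dots,k_i+M+4$. Cell $k_i$ is good and $M\ge10$, so
\[
g(x)\le2^{M+4}g(y_i)\le2^{M+4}b_i\le2^{2M}.
\]
Take $a=\max\{z_i,x-3M-1\}$. Either $U(a)=w_i$, or
$U(a)\le2^{x-3M-1}T(z_i)\le2^{-2M-1}U(x)$. Using this $a$ in the definition of
$v(x)$ gives
\[
U(x)=g(x)v(x)\le2^{2M}\bigl(w_i+(3M+1)\sigma(x)\bigr)+\tfrac12U(x).
\]
Since $w_i=b_i\sigma_i\le4M\sigma(x)$, we get
$U(x)\le16M\,2^{2M}\sigma(x)\le2^{3M-1}\sigma(\tau)$. Hence
$Q(x+1)\le2U(x)\le s_{ij}$. By \eqref{eq:grid},
$\E(X-s_{ij})^+\le T(x+1)\le2^{-M}T(z_i)$, which proves (b).
\end{proof}

\paragraph{Step 4: The constraint.}
Put
\[
W=w_J,\qquad K_i=\lceil W/w_i\rceil,\qquad
r_i=\lceil w_i/(4v_i)\rceil,\qquad h_i=y_i-a_i.
\]
Lemma~\ref{lem:levels}(a) and the inequality $\sigma_i(h_i+1)\le2v_i$ give
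\begin{equation}\label{eq:params}
w_i\le\epsilon^{J-i}W,\qquad K_iw_i\le2W,\qquad r_iv_i\le2w_i,\qquad
(r_i-1)(h_i+1)\le b_i/2.
\end{equation}

Level $i$ consists of $K_i$ \emph{gadgets}, each made of $r_i$ \emph{blocks}. A
\emph{configuration} $\omega$ assigns an \emph{address} in $\mathbb F_2^{y_i}$
to every block of every level $i$. Configurations form a vector space over
$\mathbb F_2$. We use the following linear functions of $\omega$.
\begin{itemize}
\item The \emph{route} of a gadget at level $i$ lists the first $h_i$ bits of
each of its $r_i$ addresses.
\item For $i<j$, the vector $P_{ij}\omega$ lists the first $y_j-\tau_{ij}$ bits
of every address at level $j$. Its length is $H_{ij}=K_jr_j(y_j-\tau_{ij})$.
\item For each $j>i$, a gadget $\mathsf g$ at level $i$ has a \emph{$j$-check}
$B_{\mathsf g,j}P_{ij}\omega$. Here $B_{\mathsf g,j}$ is a binary matrix, chosen
below, with $c_{ij}=\lceil2^{-(j-i)}b_i/4\rceil$ rows.
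\item The \emph{label} of a block at level $i$ consists of the route of its
gadget, all checks of its gadget, and the last $a_i$ bits of its own address.
\end{itemize}

There is one element for each pair consisting of a block and a label that the
block has in some configuration. A set of elements is feasible if one
configuration gives all of its blocks the specified labels. This family is
downward closed and contains all singletons, and a feasible set has at most one
element per block. Elements arrive level by level, starting from level $1$.
Within a level they arrive gadget by gadget, and within a gadget block by block.

\emph{Counting elements.}
For fixed values of its checks, a gadget at level $i$ has
$r_i2^{(r_i-1)h_i+y_i}\le2^{y_i+b_i/2}$ elements, by \eqref{eq:params} and
$r_i\le2^{r_i-1}$. Its checks for levels $i+1,\dots,i+m$ have at most $b_i/4+m$
bits in total. So if only the checks for levels above $i+m$ are fixed, the
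number of its elements that agree with them is at most
\begin{equation}\label{eq:count}
2^{y_i+3b_i/4+m}=2^{m+1}\,2^{z_i-b_i/4}.
\end{equation}
Taking $m=J-i$ and using Lemma~\ref{lem:levels}(a), the total number of elements
is at most
\begin{equation}\label{eq:size}
\sum_i\frac{4W2^{J-i}}{T(z_i)}\le4\cdot2^{z_J}\sum_i(2\epsilon)^{J-i}\le10n.
\end{equation}

\emph{Choosing the matrices.}
Fix $i<j$ and let $m=j-i$. By \eqref{eq:params},
\begin{equation}\label{eq:H}
H_{ij}s_{ij}\le4\epsilon^mW.
\end{equation}
Since $s_{ij}\ge\sigma_i$ and $c_{ij}K_i\ge2^{-m-2}W/\sigma_i$, every
$t\ge8^{-m}K_i$ satisfies $c_{ij}t\ge2H_{ij}$. Choose the $K_i$ matrices
independently and uniformly. For an integer $t\in[8^{-m}K_i,K_i]$, let
$R=\lceil2\log_2(8K_i/t)\rceil$. The probability that some $t$ of the matrices
vanish on a common $R$-tuple of linearly independent vectors is at most
\[
\binom{K_i}{t}2^{H_{ij}R-c_{ij}tR}
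\le\Bigl(\frac{eK_i}{t}\,2^{-R/2}\Bigr)^t\le(e/8)^t.
\]
These bounds sum to less than $1$ over $t\ge1$. We can therefore fix the
matrices so that, for every integer $0\le p\le j-i$,
\begin{equation}\label{eq:code}
\text{any $8^{-p}K_i$ or more of the $B_{\mathsf g,j}$ have a common kernel of
dimension at most }6(p+1).
\end{equation}

\paragraph{Step 5: The prophet's value.}
The prophet chooses the addresses from level $J$ down to level $1$. When she
reaches level $i$, its checks are already determined, independently of the
rewards at that level. Each gadget then offers $2^{r_ih_i}$ routes on disjoint
sets of elements. Each route offers $2^{a_i}$ elements in each of the $r_i$
blocks.

We claim that she obtains at least $r_iU(y_i)/4$ per gadget in expectation. If
$h_i=0$, each block contains a score above $y_i\log2$ with probability at least
$1/2$, which is enough. If $h_i\ge1$, mark the elements with score above
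$(y_i-1)\log2$. A given route has a marked element in a given block with
probability at least $1-\exp(-2^{1-h_i})\ge2^{-h_i}$. So with probability at
least $1-1/e$, some route has a marked element in every block. Given the marks,
each marked reward has mean $U(y_i-1)\ge U(y_i)/2$. This proves the claim.

Since $K_ir_i\ge W/(4v_i)$, inequality \eqref{eq:levels} yields
\begin{equation}\label{eq:prophet}
\OPT\ge\frac W{16}\sum_ig(y_i)\ge\frac{W\Sigma}{3200}.
\end{equation}

\paragraph{Step 6: The gambler's value.}
Fix any policy. We show that it earns $O(W)$ in expectation, with an absolute
constant.

The configurations consistent with the elements accepted so far form a nonempty
affine space $\Omega$, which shrinks over time. Call a linear function
\emph{settled} if it is constant on $\Omega$. An element can be accepted only if
its label agrees with all settled bits, and accepting it settles the label of
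its block. Let $\delta_{ij}=\dim P_{ij}(\Omega)\le H_{ij}$. We use two facts.
\begin{enumerate}
\item[(F1)] The dimension $\delta_{ij}$ never increases. It strictly decreases
whenever a linear function of $P_{ij}\omega$ becomes settled.
\item[(F2)] If $p\le j-i$ and the $j$-checks of at least $8^{-p}K_i$ gadgets of
level $i$ are settled, then $\delta_{ij}\le6(p+1)$. This follows from
\eqref{eq:code}.
\end{enumerate}

A gadget is \emph{opened} if the policy accepts one of its elements. Just before
a gadget of level $i$ arrives, we assign it two numbers.
\begin{itemize}
\item Its \emph{reach} is the largest $m\ge1$ for which its $(i+m)$-check is
unsettled, or $0$ if there is no such $m$.
\item Its \emph{depth} is the least integer $p$, no smaller than its reach, such
that at least $8^{-p}K_i$ gadgets of level $i$, up to and including this one,
have reach at most $p$.
\end{itemize}
Both are determined by the history before the gadget. The next two lemmas show
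that gadgets of large depth are worth little, and that a gadget of small depth
destroys most of the value of later levels.

\begin{lemma}\label{lem:charge}
Each gadget can be given a nonnegative charge with the following properties.
Given the history before the gadget, its expected charge is at least the
expected reward taken from it. On every sample path, the charges of the gadgets
of depth $p$ in any one level sum to at most $66\cdot2^{-p}W$.
\end{lemma}

\begin{proof}
Consider a gadget of level $i$, reach $m$ and depth $p$. The first element
accepted from it comes from a set that is known in advance and has size at most
\eqref{eq:count}. This acceptance settles the route and the checks, so each
later block of the gadget offers at most $2^{a_i}$ elements. The later blocks
then yield at most $r_iU(a_i)\le r_iv_i\le2w_i$ in conditional expectation.

\emph{Case 1: $m<p$ or $p=0$.}
Charge $2^{m+2}w_i$, which is at least $U(z_i+m+1)+2w_i$. By minimality of the
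depth, a level has at most $8^{1-p}K_i$ gadgets of depth $p$ in this case. Their
charges sum to at most $8^{1-p}K_i2^{p+2}w_i\le64\cdot4^{-p}W$.

\emph{Case 2: $m=p\ge1$.}
Let $j=i+m$, and charge
\[
(3w_i+s_{ij})\mathbf 1\{\text{the gadget is opened}\}+2^{m+1}\epsilon^mw_i.
\]
The first accepted reward is at most $w_i+s_{ij}$ plus the sum of
$(X-w_i-s_{ij})^+$ over the available elements. By \eqref{eq:count} and
Lemma~\ref{lem:levels}(b), the charge is large enough in expectation.

By (F1), opening a gadget of reach $m$ lowers $\delta_{ij}$, so at most $H_{ij}$
of them are opened at level $i$. By (F2), we have $\delta_{ij}\le6(m+1)$ after
$\lceil8^{-m}K_i\rceil$ openings, so their number is also at most
$8^{-m}K_i+6m+7$. By \eqref{eq:params} and \eqref{eq:H}, the charges in this
case sum to at most
\begin{align*}
&3w_i(8^{-m}K_i+6m+7)+H_{ij}s_{ij}+K_i2^{m+1}\epsilon^mw_i\\
&\qquad\le\bigl(6\cdot8^{-m}+(18m+25)\epsilon^m+4(2\epsilon)^m\bigr)W
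\le2\cdot2^{-m}W.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:frozen}
Suppose that level $i_0$ contains a gadget of depth $p$, and let $i_0+p<i<J$.
Given the history before level $i$, the expected reward from all of level $i$ is
at most
\[
\bigl(4\epsilon^{\,i-i_0}+12(p+1)(J-i+1)\epsilon^{J-i}+4(2\epsilon)^{J-i}\bigr)W.
\]
\end{lemma}

\begin{proof}
At least $8^{-p}K_{i_0}$ gadgets of level $i_0$ had reach at most $p$. Their
$j$-checks are settled for every $j\ge i$. By (F2), when level $i$ begins,
\begin{equation}\label{eq:residual}
\sum_{j\ge i}\delta_{i_0j}\le6(p+1)(J-i+1).
\end{equation}

Consider the label of a block at level $i$, with the last $\tau_{i_0i}$ bits of
the block's own address removed. Each remaining bit is a linear function of
$P_{i_0j}\omega$ for some $j\ge i$. For the route and address bits this holds
because $\tau_{i_0i}\le a_i$. For the checks it holds because
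$\tau_{i_0j}\le\tau_{ij}$. Call the block \emph{frozen} if all these bits are
settled when it arrives.

A frozen block offers at most $2^{\tau_{i_0i}}$ elements. The frozen blocks
therefore yield at most $K_ir_iU(\tau_{i_0i})\le4\epsilon^{\,i-i_0}W$ in
expectation.

By (F1) and \eqref{eq:residual}, at most $6(p+1)(J-i+1)$ elements are accepted
from the other blocks. Bound each such reward by $\pi+(X-\pi)^+$, where
$\pi=w_i+s_{iJ}\le2\epsilon^{J-i}W$. By \eqref{eq:count} and
Lemma~\ref{lem:levels}(b), the sum of $(X-\pi)^+$ over the whole level has mean
at most $K_i2^{J-i+1}\epsilon^{J-i}w_i\le4(2\epsilon)^{J-i}W$.
\end{proof}

Now fix $p\ge0$, and let $i_0$ be the first level containing a gadget of depth
$p$, if there is one. We split the reward from gadgets of depth $p$ into two
parts.

The first part comes from levels $i$ with $i_0\le i\le i_0+p$ or $i\ge J-p$.
There are at most $2p+2$ such levels. Whether a gadget has depth $p$ and lies in
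such a level is known before it arrives. By Lemma~\ref{lem:charge}, this part
has mean at most $132(p+1)2^{-p}W$.

The second part comes from levels with $i_0+p<i<J-p$. Whether level $i$ is of
this kind, and if so the value of $i_0$, is known before the level begins.
Summing the bound of Lemma~\ref{lem:frozen} over $i-i_0>p$ and $J-i>p$ shows
that this part has mean $O((p+1)2^{-p}W)$.

Summing over $p$ gives $V=O(W)$. With \eqref{eq:prophet}, the constraint has
$\OPT/V=\Omega(\Sigma)$.

\paragraph{Step 7: Adjusting the number of elements.}
By \eqref{eq:size}, the ground set splits into at most $10$ parts of size at
most $n$. The prophet's value is subadditive over the parts, and restricting to
a part cannot increase $V$. So some restriction, on $n'\le n$ elements, keeps a
tenth of the ratio $\OPT/V$. Take the direct sum of $k=\lfloor n/n'\rfloor$
copies of it and a restriction of one more copy, with exactly $n$ elements in
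all. Both values are additive over direct sums, so the ratio shrinks by a factor
of at most $(k+1)/k\le2$. Hence, for an absolute $c'>0$,
\begin{equation}\label{eq:final}
G_n(F)\ge c'\Sigma\ge c'\N_n(F)/49.
\end{equation}
This proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:worst}}\label{app:worst}

For $h\in[0,L]$, every admissible line satisfies $\ell(h)\le\mu+hu(L)/L$. Thus
\begin{equation}\label{eq:chord}
\N_n(F)\ge1+\frac{q(h)}{\mu+hu(L)/L}.
\end{equation}

(i) For each integer $k\ge0$ with $2^k\mu<q(L)$, let
$y_k=\inf\{y:q(y)>2^k\mu\}\le L$. Since $q(L)\le n\mu$, there are at most
$1+\log_2n$ such $k$. On $[0,L]$,
\[
q(y)\le\mu+\sum_k2^k\mu\,\mathbf 1\{y\ge y_k\}.
\]
The constant $\mu$ is admissible. Put $s_k=\min_{y_k\le y\le L}u(y)/(1+y-y_k)$.
The line $s_k(1+y-y_k)$ is also admissible, because for $y<y_k$ it is at most
$u(y_k)e^{y-y_k}\le u(y)$. It covers the $k$th term with weight
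\[
\frac{2^k\mu}{s_k}
=\max_{y_k\le y\le L}\frac{2^k\mu(1+y-y_k)}{u(y)}
\le1+\int_{y_k}^L\frac{2^k\mu}{u(x)}\,dx.
\]
Here we used that $u$ is nondecreasing and that $u(x)\ge2^k\mu$ for $x\ge y_k$.
The latter fact also gives $\sum_{k:y_k\le x}2^k\mu\le2u(x)$, so the integrals
sum to at most $2L$. Hence $\N_n(F)\le3+\log_2n+2L\le3+4L$.

(ii) Regular variation gives $q(y+1)/q(y)\to e^\gamma$. Since $0<\gamma<1$,
there are $y_0$ and $C$ such that, for $y\ge y_0$ and $t\ge0$,
\[
u(y+1)\le Cq(y),\qquad q(y+t)\ge e^{\gamma(t-1)/2}q(y).
\]
Let $\ell$ be admissible, and let $a$ be the first point of $[y_0,L]$ at which
$\ell\ge0$, if there is one. If $a\le L-1$, the slope of $\ell$ is at most
$u(a+1)$. Otherwise $\ell\le u(a+1)$ on $[a,L]$. In both cases
$\ell(a+t)\le C(1+t)q(a)$ for $0\le t\le L-a$. Therefore
$\int_{y_0}^L\ell^+/q=O(1)$, uniformly in $\ell$ and $n$. Dividing a cover by
$q$ and integrating over $[y_0,L]$ gives $\N_n(F)=\Omega(L)$.

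(iii) Let $n\ge3$ and $h=\sqrt L$. If $q$ is concave, then
$\mu\ge q(1)\E\min(Y,1)\ge q(1)/2$, and
\[
q(y)\le q(h)+\frac{q(h)}hy\le2h\cdot\mu+\frac Lh\cdot\frac{q(L)}Ly.
\]
Both $\mu$ and $yq(L)/L$ are admissible, so $\N_n(F)\le1+3\sqrt L$. For
$q(y)=\min(y,\sqrt L)$, inequality \eqref{eq:chord} gives
$\N_n(F)\ge\sqrt L/2$.

Theorem~\ref{thm:main} now gives all three statements.\qed

\subsection{Proof of Corollary~\ref{cor:constant}}\label{app:constant}

The two alternatives say that $1+q\asymp1$ or $1+q\asymp1+y$. In the first case
a multiple of the constant $\mu$ covers $q$. In the second, a fixed multiple of
$1+y$ is admissible and another fixed multiple covers $q$. So $\N_n(F)$ is
bounded in both cases.

Conversely, suppose that $G_n(F)$ is bounded. By \eqref{eq:final}, there is
$\kappa$ with $\Sigma\le\kappa$ for all $n$. Hence, for every $D$, there are at
most $\kappa$ cells and $U\le\kappa v$.

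Suppose that $U(x)/x$ is unbounded. For each integer $y$ there is then an
integer $x>y$, not depending on $D$, such that
\[
T(x)\le T(y)/2,\qquad U(x)>2\kappa(1+x)U(y).
\]
Whenever $D\ge x$, we get $v(x)>2(1+x)U(y)\ge2\ell_y(x)$, so a cell starting at
$y$ ends before $x$. By induction, the number of cells tends to infinity with
$D$, a contradiction. Thus $u(y)=O(y)$.

If $\liminf_{y\to\infty}u(y)/y=0$, then $u(L)/L\to0$ along a sequence of $n$.
By \eqref{eq:chord}, $q(h)\le\mu\sup_n\N_n(F)$ for every $h$, so the support is
bounded. Otherwise $u(y)\asymp y$ for large $y$. The inequalities
$q(y)\le u(y)\le q(2y)+e^{-y}u(2y)$ then give $q(y)\asymp y$ for large $y$.\qed

\subsection{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

Write $V_\theta=V(\I,F_\theta)$. All asymptotic bounds below are uniform in
$\I$.

\paragraph{Step 1: Exploration is cheap.}
Assumption~\ref{ass:growth} says that $(\log\log\psi)'(y)=O(1/y)$. So there are
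$C$ and $y_0$ with $\psi(y_0)\ge e$ and
\begin{equation}\label{eq:growth}
\log\psi(\beta y)\le\beta^C\log\psi(y)\qquad(y\ge y_0,\ \beta\ge1).
\end{equation}
Hence $\log\psi(\beta L)\asymp\log\psi(L)$ for each fixed $\beta>0$. Markov's
inequality under $F_{\theta'}$ gives $\psi(y)=O(e^{\theta'y})$, so $m=O(L^3)$
and $m<n$ for large $n$. By \eqref{eq:base}, $V_\theta\ge\psi(L/\theta)/2$.
Therefore
\[
m\to\infty,\qquad m=o(V_\theta),\qquad\varepsilon\log\psi(L)\to0.
\]
The ratio $\theta/\widehat\theta$ is an average of $m$ independent standard
exponentials. By Chebyshev's inequality, for large $n$ the event
$\theta\le\eta\le(1+3\varepsilon)\theta$ has probability at least $1-m^{-1/5}$.
We condition on exploration rewards for which it holds.

\paragraph{Step 2: The policy earns the surrogate value.}
At time $t>m$, the collected reward plus the surrogate continuation value
changes by
\[
(X_t-\widehat\pi_t)^+-\E_\eta(X-\widehat\pi_t)^+.
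\]
This has nonnegative conditional mean, because $F_\theta$ stochastically
dominates $F_\eta$. So the policy earns at least $\widehat V_{m+1}(\emptyset)$.
Prices are nonnegative by downward closure, so each of the first $m$ steps of
the recursion adds at most $\mu$. Thus
$\widehat V_{m+1}(\emptyset)\ge V_\eta-m\mu$.

\paragraph{Step 3: The surrogate value is close to the true value.}
Put $\beta=(1-\theta'/\theta)^{-1}$. Since $\psi(y)=O(e^{\theta'y})$,
\[
n\,\E\bigl[\psi(Y/\theta)\mathbf 1\{Y>\beta L\}\bigr]=O(1).
\]
There is a deterministic sequence $\kappa_n\to0$ such that, for all
$0\le y\le\beta L$,
\[
\psi(y/\theta)\le\psi\bigl((1+3\varepsilon)y/\eta\bigr)
\le(1+\kappa_n)\psi(y/\eta)+\kappa_n.
\]
For $y/\eta\ge y_0$ this follows from \eqref{eq:growth} and
$\varepsilon\log\psi(\beta L/\theta)\to0$. For $y/\eta<y_0$ it follows from
uniform continuity of $\psi$ on compact intervals.

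A gambler facing $F_\eta$ can run the optimal policy for $F_\theta$ on the
scores. Consequently,
\[
V_\theta\le(1+\kappa_n)V_\eta+\kappa_n\operatorname{rk}(\I)+O(1).
\]
Since $\operatorname{rk}(\I)\le V_\theta/\mu$ and $V_\theta\to\infty$, we obtain
$V_\eta\ge(1-o(1))V_\theta$. Rewards are nonnegative outside the event of
Step 1, so $\mathrm{ALG}(\I,\theta)\ge(1-o(1))V_\theta$. The inequality
$\mathrm{ALG}(\I,\theta)\le V_\theta$ holds by definition.\qed

\subsection{Proof of Corollary~\ref{cor:orders}}\label{app:orders}

In both parts $f$ is log-concave, so $f(y+t)\le f(y)f(t)/f(0)$. Since
$\E f(Y)<\infty$, this gives $u=O(f)$. Also $u\ge\max(q,\mu)$. Hence
$u\asymp f$.

(i) Let $h=L/f(L)\le L$. By concavity, $1+y/h\le2f(y)$ on $[0,L]$, so a fixed
multiple of this line is admissible. Concavity also gives
$f(y)\le f(h)(1+y/h)$. Thus $\N_n(F)=O(f(h))$. The matching lower bound follows
from \eqref{eq:chord}, because $hu(L)/L=O(1)$.

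(ii) Let $J=\lfloor\log_2(f'(L)/f'(0))\rfloor$. For $0\le j\le J$, let $a_j$ be
the first point with $f'(a_j)=2^jf'(0)$. On $[0,L]$,
\[
f(y)\le f(0)+2\sum_{j=0}^Jf'(a_j)(y-a_j)^+.
\]
The constant $f(0)$ and the lines $f'(a_j)(y-a_j)$ all lie below $f$. Thus
$\N_n(F)=O(J+1)$.

For the lower bound, note that $f'/f$ is nonincreasing, so
$f(a_{j+1})\ge2f(a_j)$. Let $\ell\le f$ on $[0,L]$ be a line of slope $s\ge0$.
We claim that $\sum_j\ell^+(a_j)/f(a_j)=O(1)$. Let $i$ be the first index with
$\ell(a_i)>0$. The claim is clear if there is no such index or if $i=J$.
Otherwise,
\[
s(a_{i+1}-a_i)\le f(a_{i+1})\le2\bigl(f(a_{i+1})-f(a_i)\bigr)
\le4f'(a_i)(a_{i+1}-a_i).
\]
For $i\le k\le j$, convexity gives $f'(a_k)(a_j-a_k)\le f(a_j)$, and so
\[
\ell(a_j)\le f(a_k)+s(a_j-a_k)\le\bigl(2^{k-j}+4\cdot2^{i-k}\bigr)f(a_j).
\]
Taking $k=\lfloor(i+j)/2\rfloor$ proves the claim.

On the other hand, $q\ge c_0f-1$ for some $c_0>0$, so
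$\sum_jq(a_j)/f(a_j)\ge c_0(J+1)-2$. Evaluate any cover at the points $a_j$,
divide by $f(a_j)$, and sum over $j$. This gives $\N_n(F)=\Omega(J+1)$. Since
$J+1\asymp\log(2+f'(L))$, Theorem~\ref{thm:main} completes the proof.\qed

\end{document}
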